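# Exact Finite-Horizon POMDP Planning Is Polynomial in the Size of the Smallest Deterministic Q\*-Optimal Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Partially observable planning is intractable in general, and one response is to classify environments by what a small memory can preserve: the model, the optimal action values $Q^*$, or an optimal policy. We ask which of these promises helps a planner that is given the POMDP but not the memory. Our algorithm solves every finite-horizon POMDP with rational parameters exactly, in time polynomial in the input length, the horizon, and the size of the smallest deterministic memory that preserves $Q^*$ exactly. It returns a linear recurrent memory. No algorithm with this running time can always return an optimal finite-state controller unless P = NP. We also solve discounted infinite-horizon problems exactly, under the stronger assumption that the optimal action values of every finite horizon have small time-independent memories, with an additional polynomial dependence on $1/(1-\gamma)$.

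The natural weakenings of the promise are hard. Unless NP = RP, a small memory does not suffice if it preserves only $V^*$ and an optimal policy, preserves $Q^*$ up to error $n^{-1/2+\delta}$ for $n$ hidden states, or preserves $Q^*$ on average over its own randomness. If the abstraction need not be computed by a memory, planning is PSPACE-hard with five abstract states per time step.

## 1 Introduction

An agent that cannot see the state of its environment must act on its history, and the number of histories grows exponentially with time. Even when the environment is a known finite POMDP, optimal planning is PSPACE-hard for finite horizons (Papadimitriou & Tsitsiklis, 1987) and undecidable for infinite ones (Madani et al., 2003). Yet many environments require the agent to remember very little, and one would like such environments to be easy.

The paper *Memory as State Abstraction Over History* (Anonymous, n.d.) makes "very little" precise. It treats a finite-state memory as an abstraction of histories and sorts POMDPs by whether some small memory preserves the model, $Q^*$, or an optimal policy $\pi^*$. The first class consists of the regular decision processes. The last consists of the POMDPs with small optimal controllers, for which planning is known to be hard. That paper is motivated by the search for tractable classes, but it does not study the complexity of its middle class.

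We show that the middle class is tractable for finite horizons. If some $k$-state deterministic memory preserves $Q^*$ exactly, then an optimal policy can be computed in time polynomial in the input length, the horizon, and $k$. The algorithm is told neither the memory nor $k$. It assumes nothing about mixing or observability, and it allows exponentially many well-separated beliefs. For discounted infinite horizons we prove the corresponding result under either of two stronger promises.

The algorithm never finds the promised memory, since doing so is NP-hard. It instead learns, for each abstract state, the function that maps a history to its probability if the history lies in that abstract state, and to zero otherwise. These functions have small linear representations. They are also the unique solution of a system of linear and quadratic identities, and such identities can be checked on all histories at once in polynomial time. The planner can therefore supply its own counterexamples to an automaton learner.

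Section 2 fixes notation, and Section 3 describes earlier work. Section 4 defines the rank of an abstraction and shows how to recover an abstraction of small rank. Section 5 states the planning theorems and the hardness results for weaker promises. Section 6 places them in the abstraction hierarchy. The appendices contain the limitations and all proofs.

## 2 Background

**POMDPs:** A POMDP has $n$ hidden states, finite sets $A$ of actions and $\Omega$ of observations, an initial distribution $b$ (a row vector), reward vectors $r_a$ (columns), and a discount factor $\gamma\in[0,1]$. For $x=(a,\omega)$ in $X=A\times\Omega$, the entry $M_x(s,s')$ is the probability of moving from $s$ to $s'$ and observing $\omega$ under action $a$. All numbers are rational, and $L$ is the bit length of this description.

A *history* is a word $\tau=x_1\cdots x_t\in X^*$, and $\lambda$ is the empty word. Put
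$$M_\tau=M_{x_1}\cdots M_{x_t},\qquad w(\tau)=bM_\tau\mathbf 1 .$$
Thus $w(\tau)$ is the probability of the observations in $\tau$ given its actions. We call $\tau$ *possible* if $w(\tau)>0$. A product $w(\tau)g(\tau)$ is taken to be zero when $\tau$ is impossible.

**Values:** Let $Q_0=0$. The optimal $h$-step action values are defined on possible histories by
$$w(\tau)Q_h(\tau,a)=bM_\tau r_a+\gamma\sum_{\omega}w(\tau a\omega)\max_{a'}Q_{h-1}(\tau a\omega,a'),\tag{1}$$
where $\tau a\omega$ is $\tau$ followed by the letter $(a,\omega)$. Both sides vanish on impossible histories. In the problem with horizon $H$, we have $Q^*(\tau,a)=Q_{H-|\tau|}(\tau,a)$ for $|\tau|<H$. In the discounted problem, $\gamma<1$ and $Q^*=\lim_hQ_h$ is the unique bounded fixed point of (1). In both, $V^*=\max_aQ^*$.

**Abstractions:** An abstraction $\varphi$ is a map defined on the possible histories, restricted to length less than $H$ when there is a horizon. Its nonempty fibers are its *classes*. It is *self-predictive* if, for each action, the class of a history determines the expected reward and the distribution of the next class (Ni et al., 2024).

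**Memory functions:** A $k$-state memory function is a finite automaton that reads the history, with deterministic or stochastic transitions. In a finite-horizon problem we allow it to be *clocked*, meaning that its transitions and read-outs may depend on $|\tau|$.

Following Anonymous (n.d.), a memory is $\varepsilon$-$Q^*$-*optimal* if some read-out $f$ of its state $m$ satisfies
$$\big|\,\mathbb E[f(m,a)\mid\tau]-Q^*(\tau,a)\,\big|\le\varepsilon$$
for all actions and possible histories. We omit $\varepsilon$ when it is zero. *Model-optimality* is defined in the same way, with the expected reward and the next-observation distribution as targets.

That paper also gives the agent an initial observation and access to the current one. After adding a dummy first step, its $k$-state memories become memories in our sense with at most $k|\Omega|+1$ states.

**Linear memories:** A linear memory of dimension $N$, also called a weighted automaton, is a row vector updated by $z(\tau x)=z(\tau)Z_x$ for $N\times N$ matrices $Z_x$. A *read-out* is a function $\tau\mapsto z(\tau)\eta$. Sums of read-outs are read-outs of the direct sum of the memories. Pointwise products are read-outs of the Kronecker product.

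**Theorem 2.1** (Schützenberger, 1961; Tzeng, 1992). *Given a rational linear memory of dimension $N$ and a rational read-out, one can decide in polynomial time whether the read-out vanishes on all of $X^*$. If it does not, one can find in polynomial time a word of length less than $N$ on which it is nonzero.*

## 3 Related Work

**Related to values:** The closest algorithmic result is the witness algorithm. Its Bellman backups take time polynomial in the number of linear pieces of the action values over the whole belief simplex (Littman, 1996; Kaelbling et al., 1998). Littman also showed that the analogous guarantee in terms of the state values would imply NP = RP. We find a similar divide between $Q^*$ and $V^*$ for a different parameter. Ours concerns only histories that can occur, so it does not bound the number of linear pieces elsewhere in the simplex. $Q^*$-preserving abstractions appear in the hierarchy of Li et al. (2006). Hutter (2016) showed that such an abstraction of histories, once given, yields a surrogate MDP with the right values.

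**Related to models:** Regular decision processes reduce to finite MDPs (Brafman & De Giacomo, 2024). Information states and self-predictive representations relax the need to predict observations (Subramanian et al., 2022; Ni et al., 2024). Theorem 5.2(b) implements the partition refinement of Givan et al. (2003) on the infinite set of histories.

**Belief space methods:** Hsu et al. (2007) plan approximately in time polynomial in a covering number of the reachable beliefs. They prove NP-hardness when only the optimally reachable beliefs have a small cover. Even-Dar et al. (2005) plan in time exponential in the dimension of a weighted automaton for the environment. Quasipolynomial algorithms are known under observability (Golowich et al., 2023) and decodability (Dobson et al., 2026) assumptions. To our knowledge, no earlier algorithm is polynomial in the size of an unknown $Q^*$-optimal memory.

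**Automata learning:** The loop in Lemma 4.2 is the standard learner for weighted automata (Beimel et al., 2000), which descends from Angluin (1987). Bork et al. (2024) use automata learning to compress POMDP strategies that have already been computed. Our contribution is the choice of target and the polynomial-time equivalence test for it.

**Hardness:** Our reductions adapt the hidden random index of Papadimitriou & Tsitsiklis (1987), fingerprinting by one-way verifiers (Condon, 1993), and the link between graph coloring and state minimization (Pfleeger, 1973).

## 4 Memory Functions and the Rank of an Abstraction

### 4.1 Rank

**Definition 4.1.** For each class $c$ of an abstraction $\varphi$, define the *weighted indicator*
$$E_c(\tau)=w(\tau)\,\mathbf 1[\varphi(\tau)=c],$$
with value zero outside the domain of $\varphi$. The *rank* of $\varphi$ is the rank of the matrix
$$\mathcal H(u;v,c)=E_c(uv),$$
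whose rows are words $u$ and whose columns are pairs of a word $v$ and a class $c$.

The weight $w$ removes an ambiguity. A memory may behave arbitrarily on impossible histories, and choosing that behavior well is hard. Weighted indicators have a prescribed value on every word.

Say that a memory *realizes* $\varphi$ if there are real functions $g_c$ of its state with $\mathbb E[g_c(m)\mid\tau]=\mathbf 1[\varphi(\tau)=c]$ on the domain of $\varphi$. For a deterministic memory, this says that the memory state determines the class.

**Lemma 4.1.**

1. *An abstraction of rank $\rho$ has at most $\rho$ classes.*
2. *Merging classes does not increase the rank.*
3. *An abstraction realized by a $k$-state memory has rank at most $nk$. If the memory is clocked with horizon $H$, the rank is at most $nkH$.*

See Appendix B for the proof. For horizon $H$, the abstraction we use is the *advantage abstraction*
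$$\varphi^*(\tau)=\Big(|\tau|,\ \big(Q^*(\tau,a)-V^*(\tau)\big)_{a\in A}\Big).$$
Every deterministic $Q^*$-optimal memory, together with the clock, realizes $\varphi^*$. The next two examples show how its rank compares with other measures of memory.

**Example 4.1. Value memory can be exponentially smaller than model memory.** The environment draws a hidden uniform index $i\in\{1,\dots,d\}$. The agent enters bits $y_1,\dots,y_d$ without receiving information, and the hidden state records $y_i$. The environment then displays $(i,y_i)$, next displays a fair sign $\sigma$, and finally pays $\sigma(2i+y_i)$.

Here $Q^*=0$ until the sign appears, so a clocked memory with $4d$ states is $Q^*$-optimal. However, the distribution of the payment determines $y$. Every self-predictive abstraction therefore has at least $2^d$ classes. The beliefs after two strings are at $\ell_1$ distance $2/d$ times their Hamming distance, so covering numbers at small constant radius are exponential as well.

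**Example 4.2. Rank can be exponentially smaller than any optimal controller.** The environment draws a hidden uniform index $i$, displays $d$ fair bits while recording the $i$th, and then displays $i$. The agent is paid for naming the recorded bit. An optimal finite-state controller needs $2^d$ states. If the hidden state includes the time, then it determines the advantage class. Each $E_c$ is thus a sum of coordinates of $bM_\tau$, and $\varphi^*$ has rank at most $n=O(d^2)$.

### 4.2 Recovering an abstraction

Conditional expectations in a POMDP are ratios of read-outs. The main lemma computes the level sets of such a ratio in time polynomial in their rank.

**Lemma 4.2.** *Let $W:X^*\to\mathbb Q$ and the coordinates of $F:X^*\to\mathbb Q^p$ be given as read-outs of a rational linear memory of dimension $N$. Assume that $W$ is not identically zero and that $F(\tau)=0$ whenever $W(\tau)=0$. For each value $c$ taken by $F/W$, put*
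$$E_c(\tau)=W(\tau)\,\mathbf 1[F(\tau)=cW(\tau)].$$
*Suppose the matrix $\mathcal H(u;v,c)=E_c(uv)$ has finite rank $\rho$.*

*Then a deterministic algorithm, which is not given $\rho$, returns the following in time polynomial in $\rho$ and its input length:*

1. *all values $c$, each with a word $u_c$ of length less than $\rho$ on which $F/W=c$;*
2. *a linear memory of dimension at most $\rho$, with a read-out vector $\eta_c$ for each $E_c$.*

*The bit length of the second output is polynomial in $\rho$, $|X|$, and the largest bit length of $W(\tau)$ for $|\tau|\le N+2\rho^2$.*

The proof, in Appendix B, rests on the fact that the functions $E_c$ are characterized by
$$\sum_cE_c=W,\qquad E_cE_{c'}=0\quad(c\ne c'),\qquad \sum_cc\,E_c=F.\tag{2}$$
These identities have degree at most two, however many classes there are. Theorem 2.1 therefore either verifies a candidate or finds a word on which it is wrong. The last sentence of the lemma keeps numbers short when it is applied repeatedly.

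## 5 Planning with Classes of Memory Functions

### 5.1 Finite horizon

**Theorem 5.1.** ***Finite-horizon planning is polynomial in the rank of the advantage abstraction.*** *There is a deterministic algorithm with the following property. Given any finite rational POMDP and a horizon $H$, let $\rho$ be the rank of $\varphi^*$. In time polynomial in $L$, $H$ and $\rho$, the algorithm returns a linear memory $z$ of dimension at most $n+H\rho$ and vectors $q_{t,a}$ such that*
$$z(\tau)\,q_{|\tau|,a}=w(\tau)\,Q^*(\tau,a)\qquad\text{for all }|\tau|<H\text{ and }a\in A.$$
*Choosing an action that maximizes $z(\tau)q_{|\tau|,a}$ is optimal after every possible history.*

*In particular, if a $k$-state deterministic $Q^*$-optimal memory exists, clocked or not, then the running time is polynomial in $L$, $H$ and $k$.*

See Appendix C.1. The output is correct on every input, and the promise affects only the running time. By Lemma 4.1, it also suffices that a small memory, possibly stochastic, realizes $\varphi^*$. The values $V^*$ themselves may then be exponentially many.

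### 5.2 Discounted infinite horizon

**Theorem 5.2.** ***Discounted planning is tractable under two stronger promises.*** *Let a finite rational POMDP have $\gamma<1$. A linear memory of dimension at most $\rho$ with read-outs $w(\tau)Q^*(\tau,a)$, and hence an exactly optimal policy, can be computed:*

*(a) in time polynomial in $L$, $\rho$ and $1/(1-\gamma)$, if for every $h\ge1$ the abstraction $\tau\mapsto Q_h(\tau,\cdot)$ on all possible histories has rank at most $\rho$;*

*(b) in time polynomial in $L$ and $\rho$, if some self-predictive abstraction has rank at most $\rho$.*

*Neither algorithm is given $\rho$ or the abstractions.*

See Appendix C.2. Part (a) applies with $\rho=nk$ if each $Q_h$ is computed by an unclocked $k$-state deterministic memory, which may depend on $h$. Part (b) applies with $\rho=nk$ if the state of a $k$-state deterministic memory is self-predictive. That memory need not predict observations.

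### 5.3 Weaker promises

We first keep the abstraction small and drop the requirement that a small memory compute it.

**Theorem 5.3.** ***A small abstraction alone does not help.*** *For finite-horizon POMDPs with $\gamma=1$, two actions, two observations and $H\le L$, deciding whether $V^*(\lambda)=1$ is PSPACE-hard. This remains true when all of the following hold:*

1. *At each time step, the vector $Q^*(\tau,\cdot)$ takes at most five values.*
2. *At each time step, the vector of expected rewards takes at most two values, and the next observation is always uniform.*
3. *A stochastic memory with at most $n$ states is exactly model-optimal.*

We next keep the memory small and weaken what it preserves.

**Theorem 5.4.** ***Policy, approximate and averaged preservation do not suffice.*** *Fix $\delta\in(0,1/2)$. Consider finite-horizon POMDPs with $\gamma=1$, two actions, one observation, $H\le L$ and returns in $[0,1]$, for which all of the following hold:*

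1. *A clocked deterministic memory with two states determines $V^*$ and an optimal action.*
2. *The same memory is $\varepsilon$-$Q^*$-optimal and $\varepsilon$-model-optimal for $\varepsilon=n^{-1/2+\delta}$.*
3. *A clocked stochastic memory with at most $2n$ states is exactly $Q^*$-optimal.*

*Unless NP = RP, no polynomial-time algorithm returns, for all these POMDPs, a polynomial-time executable policy whose return is within $1/4$ of optimal.*

See Appendices D.1 and D.2. Item 3 marks the boundary for stochastic memory. Reproducing the indicators of the $Q^*$ classes in expectation suffices for Theorem 5.1, whereas reproducing $Q^*$ in expectation does not.

### 5.4 Finite-state output

**Theorem 5.5.** ***The promised memory cannot be found, even with polynomial slack.*** *Let $k$ be the size of the smallest clocked deterministic $Q^*$-optimal memory. Unless P = NP, no deterministic algorithm running in time polynomial in $L$, $H$ and $k$ always returns an optimal finite-state controller with its states listed explicitly. This holds even if the controller may be clocked and stochastic.*

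See Appendix D.3.

## 6 Discussion

Table 1 adds the complexity of finite-horizon planning to the hierarchy of Anonymous (n.d.). In each entry the POMDP is given, and the indicated object has polynomial size but is unknown to the planner.

| Promised object | Model | $Q^*$ | $\pi^*$ |
|---|---|---|---|
| Deterministic memory, exact | polynomial | **polynomial** | hard |
| Deterministic memory, error $n^{-1/2+\delta}$ | hard | hard | hard |
| Stochastic memory, averaged read-out | PSPACE-hard | hard | hard |
| Arbitrary abstraction of histories, exact | PSPACE-hard | PSPACE-hard | PSPACE-hard |

*Table 1: "Hard" means that a polynomial-time planner would imply NP = RP. "Model" means the expected reward and the next-observation distribution.*

The table distinguishes memory from abstraction. Every memory induces an abstraction, but the first and last rows have very different complexity. What a planner can exploit is the recursive update, which bounds the rank.

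The contributions are:

1. An exact finite-horizon planner that is polynomial in the rank of the advantage abstraction, and hence in the size of a deterministic $Q^*$-optimal memory (Sections 4 and 5.1).
2. Exact discounted planners for small value memory at every horizon and for small self-predictive memory (Section 5.2).
3. Hardness results for the weaker promises in Table 1 and for finite-state output (Sections 5.3 and 5.4).

## 7 Conclusion

In a known finite-horizon POMDP, the existence of a small deterministic memory that preserves $Q^*$ exactly is enough for polynomial-time optimal planning. The memory need not predict the environment, and the planner need not find it. A linear memory that serves the same purpose can be learned from the model and verified on all histories.

## References

Angluin, D. (1987). Learning regular sets from queries and counterexamples. *Information and Computation*, 75.

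Anonymous (n.d.). Memory as state abstraction over history. Manuscript under review.

Beimel, A., Bergadano, F., Bshouty, N., Kushilevitz, E., and Varricchio, S. (2000). Learning functions represented as multiplicity automata. *Journal of the ACM*, 47.

Bork, A., Chakraborty, D., Grover, K., Křetínský, J., and Mohr, S. (2024). Learning explainable and better performing representations of POMDP strategies. *TACAS*.

Brafman, R. and De Giacomo, G. (2024). Regular decision processes. *Artificial Intelligence*, 331.

Condon, A. (1993). The complexity of the max word problem and the power of one-way interactive proof systems. *Computational Complexity*, 3.

Dobson, O., Jog, V., and Shiu, C. H. M. (2026). Quasipolynomial-time planning for decodable POMDPs. arXiv:2611.09778.

Even-Dar, E., Kakade, S., and Mansour, Y. (2005). Planning in POMDPs using multiplicity automata. *UAI*.

Givan, R., Dean, T., and Greig, M. (2003). Equivalence notions and model minimization in Markov decision processes. *Artificial Intelligence*, 147.

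Golowich, N., Moitra, A., and Rohatgi, D. (2023). Planning and learning in partially observable systems via filter stability. *STOC*.

Hsu, D., Lee, W. S., and Rong, N. (2007). What makes some POMDP problems easy to approximate? *NeurIPS*.

Hutter, M. (2016). Extreme state aggregation beyond Markov decision processes. *Theoretical Computer Science*, 650.

Kaelbling, L., Littman, M., and Cassandra, A. (1998). Planning and acting in partially observable stochastic domains. *Artificial Intelligence*, 101.

Li, L., Walsh, T., and Littman, M. (2006). Towards a unified theory of state abstraction for MDPs. *ISAIM*.

Littman, M. (1996). *Algorithms for Sequential Decision Making*. PhD thesis, Brown University.

Lovász, L. (1975). On the ratio of optimal integral and fractional covers. *Discrete Mathematics*, 13.

Madani, O., Hanks, S., and Condon, A. (2003). On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence*, 147.

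Ni, T., Eysenbach, B., Seyedsalehi, E., Ma, M., Gehring, C., Mahajan, A., and Bacon, P.-L. (2024). Bridging state and history representations: Understanding self-predictive RL. *ICLR*.

Papadimitriou, C. and Tsitsiklis, J. (1987). The complexity of Markov decision processes. *Mathematics of Operations Research*, 12.

Pfleeger, C. (1973). State reduction in incompletely specified finite-state machines. *IEEE Transactions on Computers*, C-22.

Schützenberger, M.-P. (1961). On the definition of a family of automata. *Information and Control*, 4.

Subramanian, J., Sinha, A., Seraj, R., and Mahajan, A. (2022). Approximate information state for approximate planning and reinforcement learning in partially observed systems. *JMLR*, 23.

Tzeng, W.-G. (1992). A polynomial-time algorithm for the equivalence of probabilistic automata. *SIAM Journal on Computing*, 21.

Valiant, L. and Vazirani, V. (1986). NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47.

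Zuckerman, D. (2007). Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory of Computing*, 3.

## A Limitations

The results concern planning with an exactly known model. They give no guarantee for learning from samples.

We do not settle the discounted problem under the sole promise that the infinite-horizon $Q^*$ has a small memory. The iterates $Q_h$ need not inherit that promise, which is why Theorem 5.2 assumes more.

Theorem 5.4 rules out error $n^{-1/2+\delta}$. It leaves open a planner whose loss is $\varepsilon$ times a sufficiently large polynomial in $n$ and $H$.

## B Proofs for Section 4

### B.1 Proof of Lemma 4.1

1. Choose a history $u_c$ in each class. The rows $u_c$ and columns $(\lambda,c)$ form a diagonal submatrix of $\mathcal H$ with nonzero diagonal.

2. Each column for the merged abstraction is a sum of columns for the original one.

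3. The distribution $p(\tau)$ of the memory state is a linear memory of dimension $k$, and
$$E_c(\tau)=\big(bM_\tau\otimes p(\tau)\big)(\mathbf 1\otimes g_c).$$
This also holds for impossible $\tau$, since then $bM_\tau=0$. So all $E_c$ are read-outs of one linear memory $z$ of dimension $nk$. The factorization $\mathcal H(u;v,c)=z(u)\,(Z_v\eta_c)$ bounds the rank by $nk$. For a clocked memory, let $p(\tau)$ be the distribution of the pair (time, memory state) for $|\tau|<H$, and zero afterwards. This is a linear memory of dimension $kH$. ∎

### B.2 Proof of Lemma 4.2

Define $E_c$ by the same formula for every $c\in\mathbb Q^p$, so that $E_c=0$ when $c$ is not a value of $F/W$. Any entry of $\mathcal H$ can be computed by evaluating $W$ and $F$ on one word.

**The table.** We maintain words $u_1=\lambda,u_2,\dots,u_j$ and $j$ columns of $\mathcal H$ whose $j\times j$ submatrix $B$ is invertible. Hence $j\le\rho$ throughout. To start, use Theorem 2.1 to find $v$ with $W(v)\ne0$, and take the single column $(v,F(v)/W(v))$.

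**The candidate.** Let $h(u)\in\mathbb Q^j$ be row $u$ of $\mathcal H$ restricted to the chosen columns. Let $Z_x$ be the matrix whose $i$th row is $h(u_ix)B^{-1}$. With $e_1$ the first unit row vector, put
$$\eta_c=\big(E_c(u_i)\big)_{i\le j},\qquad \widehat E_c(\tau)=e_1Z_\tau\eta_c .$$
The vector $\eta_c$ is zero unless $c$ belongs to
$$\widehat C=\{F(u_i)/W(u_i):W(u_i)\ne0\},$$
which has at most $j$ elements.

**The test.** Use Theorem 2.1 to test the identities (2) for $(\widehat E_c)_{c\in\widehat C}$ on all words. The first and third involve linear memories of dimension $N+j$. The second involves dimension $j^2$.

Suppose they all hold, and fix $\tau$. By the second identity, at most one $\widehat E_c(\tau)$ is nonzero. If $W(\tau)=0$, the first identity then forces all of them to vanish. Otherwise exactly one is nonzero, and it equals $W(\tau)$. The third identity shows that its index is $F(\tau)/W(\tau)$. Thus $\widehat E_c=E_c$ for every $c$. In particular, $\widehat C$ is the set of all values of $F/W$, and each value is attained at some $u_i$. We return the candidate.

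**The update.** Otherwise we obtain a word $\tau=x_1\cdots x_m$ on which an identity fails. The true functions satisfy (2), so $\widehat E_c(\tau)\ne E_c(\tau)$ for some $c$. We find such a $c$ by trying the elements of $\widehat C$ and, if $W(\tau)\ne0$, the value $F(\tau)/W(\tau)$. For $0\le s\le m$, define
$$\theta_s=\sum_{i=1}^j\big(e_1Z_{x_1\cdots x_s}\big)_i\;E_c(u_ix_{s+1}\cdots x_m).$$
Then $\theta_0=E_c(\tau)$ and $\theta_m=\widehat E_c(\tau)$, so $\theta_{s-1}\ne\theta_s$ for some $s$. Write $x=x_s$ and $v=x_{s+1}\cdots x_m$. The difference $\theta_{s-1}-\theta_s$ is a linear combination of the numbers
$$\beta_i=E_c(u_ixv)-\sum_{i'=1}^jZ_x(i,i')\,E_c(u_{i'}v).$$
Choose $i$ with $\beta_i\ne0$. Add the row $u_{j+1}=u_ix$ and the column $(v,c)$. By the definition of $Z_x$, the Schur complement of $B$ in the enlarged matrix is exactly $\beta_i$. The enlarged matrix is therefore invertible, and we repeat.

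**Cost.** There are at most $\rho$ rounds, and $|u_i|\le i-1$. Every word supplied by Theorem 2.1 has length less than $N+\rho^2$. Hence every word we evaluate has length at most $N+2\rho^2$, and each round takes polynomial time in exact arithmetic.

Each entry of $B$, $h(u_ix)$ and $\eta_c$ is either zero or the value of $W$ on such a word. Cramer's rule now gives the stated bound on the output length. ∎

## C Planning Proofs

### C.1 Proof of Theorem 5.1

Fix an action $a_0$. We work backwards through $t=H-1,\dots,0$. We maintain a linear memory $z$, whose first block is $bM_\tau$, and a vector $v_{t+1}$ such that
$$z(\tau)v_{t+1}=w(\tau)V^*(\tau)\qquad\text{for every word of length }t+1.\tag{3}$$
This includes impossible words. Initially $z(\tau)=bM_\tau$ and $v_H=0$, since no reward remains at time $H$. Whenever we append a block to $z$, we pad existing read-out vectors with zeros.

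**The backup.** Let $Z_x$ be the matrices of $z$, and set
$$q_{t,a}=(r_a,0)+\gamma\sum_\omega Z_{(a,\omega)}v_{t+1}.$$
By (1) and (3), we have $z(\tau)q_{t,a}=w(\tau)Q^*(\tau,a)$ for every word of length $t$.

**The maximum.** Apply Lemma 4.2 to
$$W(\tau)=\mathbf 1[|\tau|=t]\,w(\tau),\qquad F_a(\tau)=\mathbf 1[|\tau|=t]\,z(\tau)(q_{t,a}-q_{t,a_0}).$$
These are read-outs of the Kronecker product of $z$ with a counter of dimension $t+1$. The function $W$ is not identically zero, and $F$ vanishes wherever $W$ does.

The ratio $F/W$ is the vector $\big(Q^*(\tau,a)-Q^*(\tau,a_0)\big)_a$. This vector and the advantage vector determine each other. The matrix in Lemma 4.2 therefore consists of the columns of the matrix of $\varphi^*$ that belong to classes at time $t$. Its rank is at most $\rho$.

Append the returned memory to $z$, and put
$$v_t=\Big(q_{t,a_0},\ \sum_c(\max_ac_a)\,\eta_c\Big).$$
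For a possible history of length $t$,
$$z(\tau)v_t=w(\tau)Q^*(\tau,a_0)+w(\tau)\max_a\big(Q^*(\tau,a)-Q^*(\tau,a_0)\big)=w(\tau)V^*(\tau).$$
For an impossible one, both terms vanish. This restores (3).

**Cost.** The dimension of $z$ never exceeds $n+H\rho$. It remains to check that bit lengths do not compound.

Let $D\le2^L$ be a common denominator of the input. By (1), for $|\tau|<H$ both $w(\tau)$ and $w(\tau)Q^*(\tau,a)$ are integer multiples of $D^{-2H}$, of magnitude at most $H2^L$. So every value of $W$, and every coordinate of a label $c$, has $O(HL)$ bits.

By the last statement of Lemma 4.2, each appended block and its read-outs have bit length polynomial in $L$, $H$ and $\rho$, regardless of the earlier blocks. Each $q_{t,a}$ and $v_t$ is a sum of at most $2H$ terms. Each term is a product of at most $H$ matrices $\gamma\sum_\omega Z_{(a,\omega)}$ with either a reward vector or a vector $\sum_c(\max_ac_a)\eta_c$. These vectors therefore have polynomial bit length, and so do the inputs to all $H$ calls of the lemma.

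Since $w(\tau)>0$ on possible histories, maximizing $z(\tau)q_{t,a}$ maximizes $Q^*(\tau,a)$. Finally, a $k$-state deterministic $Q^*$-optimal memory gives $\rho\le nkH$ by Lemma 4.1. ∎

### C.2 Proof of Theorem 5.2

**Testing an abstraction.** Suppose Lemma 4.2, applied with $W=w$, has returned an abstraction $\varphi$ of rank at most $\rho$, with weighted indicators $E_c$ and representatives $u_c$. Form an MDP on its classes by
$$\bar r(c,a)=\frac{bM_{u_c}r_a}{w(u_c)},\qquad \bar P(c'\mid c,a)=\frac{\sum_\omega E_{c'}(u_ca\omega)}{w(u_c)} .$$
Compute its optimal action values $\bar q$ by linear programming. The MDP has at most $\rho$ states and $|u_c|<\rho$. Hence $\bar q$ has bit length bounded by a fixed polynomial in $L$ and $\rho$.

Use Theorem 2.1 to test whether, for all $\tau$ and $a$,
$$\sum_c\bar q(c,a)E_c(\tau)=bM_\tau r_a+\gamma\sum_{\omega,c}\max_{a'}\bar q(c,a')\,E_c(\tau a\omega).\tag{4}$$
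If (4) holds, then $\bar q(\varphi(\tau),a)$ is a bounded fixed point of (1), so it equals $Q^*$. The left side of (4) is then the required read-out.

Conversely, suppose $Q^*$ is constant on the classes of $\varphi$. Its Bellman equations at the histories $u_c$ are those of the finite MDP. Thus $Q^*(\tau,a)=\bar q(\varphi(\tau),a)$, and (4) holds. So the test succeeds exactly when $\varphi$ determines $Q^*$.

**Part (a).** Let $\varphi_h(\tau)=Q_h(\tau,\cdot)$, with weighted indicators $E^h_c$. By (1),
$$w(\tau)Q_h(\tau,a)=bM_\tau r_a+\gamma\sum_{\omega,c}\big(\max_{a'}c_{a'}\big)E^{h-1}_c(\tau a\omega),$$
where the sum is absent for $h=1$. These functions are read-outs of a linear memory of dimension at most $n+\rho$. For $h=1,2,\dots$, apply Lemma 4.2 to them to obtain $\varphi_h$, and stop when (4) holds.

The labels $Q_h(u_c,\cdot)$ have bit length polynomial in $L$, $\rho$ and $h$. The returned memories and the vectors $\eta_c$ have bit length polynomial in $L$ and $\rho$ alone. So iteration $h$ takes time polynomial in $L$, $\rho$ and $h$.

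The same bound shows that only finitely many partitions of the histories occur among the $\varphi_h$. One of them occurs for infinitely many $h$, and $Q^*=\lim_h Q_h$ is constant on its classes. By the discussion of the test, the values of $Q^*$ are rationals of bit length polynomial in $L$ and $\rho$. Distinct values therefore differ by at least some $\Delta\ge2^{-\mathrm{poly}(L,\rho)}$.

Now $\|Q_h-Q^*\|_\infty\le\gamma^h2^L/(1-\gamma)$. This is less than $\Delta/2$ for some $h$ polynomial in $L$, $\rho$ and $1/(1-\gamma)$. For that $h$, histories with equal $Q_h$ vectors have equal $Q^*$ vectors, so the test succeeds.

**Part (b).** Let $\psi$ be the promised self-predictive abstraction. Start with the one-class abstraction $\varphi_0$, whose weighted indicator is $w$. Given the weighted indicators $E^i_c$ of $\varphi_i$, apply Lemma 4.2 with $W=w$ and with $F$ listing
$$E^i_c(\tau),\qquad bM_\tau r_a,\qquad \sum_\omega E^i_c(\tau a\omega)$$
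for all $c$ and $a$. Call the result $\varphi_{i+1}$. It refines $\varphi_i$ by the expected rewards and the distributions of the next $\varphi_i$-class.

By induction, every $\varphi_i$ is a function of $\psi$. By Lemma 4.1, it has rank at most $\rho$ and at most $\rho$ classes. So within $\rho$ rounds the number of classes stops increasing. The partition is then self-predictive, which makes (4) hold.

Each call uses a memory of dimension at most $n+\rho$. By the last statement of Lemma 4.2, its input has bit length polynomial in $L$ and $\rho$. The total time is therefore polynomial. ∎

## D Hardness Proofs

### D.1 Proof of Theorem 5.3

Take a quantified Boolean formula with variables $y_1,\dots,y_d$ and a 3-CNF matrix. Repeat clauses until there are $2^\ell$ of them, and repeat literals until each clause has four. The formula defines a game with $T=d+\ell+2$ binary moves:

1. The first $d$ moves assign the variables according to their quantifiers.
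2. The next $\ell$ moves are universal and select a clause.
3. The last two moves are existential and select a literal of that clause.

The existential player wins if the selected literal is true. That player has a winning strategy exactly when the formula is true.

Let $\delta_t=2^{-j}$, where $j$ is the number of universal moves among moves $t,\dots,T-1$. Thus $\delta_T=1$.

**The POMDP.** The horizon is $T+1$, and every observation is a fresh fair bit. At an existential step, the agent's action is the move. At a universal step, one action *continues*, making the next observation the move. The other action *stops*, pays $1-\delta_t$, and leads to an absorbing state with zero reward.

Before stopping, the hidden state records the time, an initially uniform index $i$, the value $y_i$ once assigned, and the clause and literal selected so far. At time $T$, either action pays $d$ if the selected literal concerns $y_i$ and is true. All other rewards are zero. This POMDP has polynomial size.

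**Values.** The observations reveal nothing about $i$. So the expected final reward is $1$ at a winning leaf and $0=1-\delta_T$ at a losing leaf. We show by backward induction that an unstopped history at time $t$ has value $1$ if its position is winning, and $1-\delta_t$ otherwise.

At an existential step, $\delta_t=\delta_{t+1}$ and the claim is immediate. The $Q^*$ vector lies in $\{1,1-\delta_t\}^2$.

At a universal step, $\delta_{t+1}=2\delta_t$. Continuing is worth $1$, $1-\delta_t$ or $1-2\delta_t$, according as two, one or none of the successors is winning. Stopping is worth $1-\delta_t$. This proves the claim.

Hence $V^*(\lambda)=1$ exactly when the formula is true. Including the zero vector of stopped histories, each time step has at most five $Q^*$ vectors. Item 2 holds by construction.

For item 3, let the memory draw its own uniform index and simulate the hidden state from the actions and observations. Its distribution after each history equals the belief, so it is exactly model-optimal. ∎

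### D.2 Proof of Theorem 5.4

By Valiant & Vazirani (1986), NP = RP if a randomized polynomial-time algorithm finds, with probability at least $1/2$, the satisfying assignment of every uniquely satisfiable 3-CNF formula.

Take such a formula with $d$ variables and $\ell$ clauses. Let $\nu(j)$ be the variable in its $j$th literal occurrence, for $1\le j\le3\ell$. Put $H=d+3\ell+1$. Choose a prime $p$ of polynomial size with
$$p^{2\delta}\ge3\ell\sqrt{3H}.$$

**The POMDP.** There is one observation. The agent first enters bits $y_1,\dots,y_d$. It then enters bits $y'_1,\dots,y'_{3\ell}$, which are claimed values for the variables in the literal occurrences.

The hidden state holds the time, an initially uniform $\theta\in\mathbb F_p$, an accumulator in $\mathbb F_p$, and a three-valued flag. As the bits arrive, the accumulator computes
$$\sum_{j=1}^{3\ell}\big(y'_j-y_{\nu(j)}\big)\theta^j .$$
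The flag records whether an earlier clause has failed under the claimed values and, if none has, whether the current clause is already satisfied. So we may take $n=3Hp^2$.

At the last step, the agent can *quit* for reward $1/2$ or *submit*. Submitting pays $1$ if the accumulator is zero and every clause passed, and pays $0$ otherwise. There are no other rewards.

Exactly one string $s$ consists of the satisfying assignment followed by consistent claims. Submitting $s$ pays $1$. Any other string either fails a clause or makes the displayed polynomial in $\theta$ nonzero. Its expected payment is therefore at most $3\ell/p$. By the choice of $p$, this is at most $n^{-1/2+\delta}$ and less than $1/2$.

**The promises.** Let the two-state memory record whether the bits entered so far form a prefix of $s$. Then $V^*=1$ if they do, and $V^*=1/2$ otherwise. With the clock, this bit determines an optimal action. It also determines every expected reward and action value except that of submitting, which it gives within $3\ell/p$. This proves items 1 and 2.

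For item 3, pair the bit with an independent simulation of the hidden state. For the submit action, read out the simulated payment, whose expectation is exact. For all other actions, use the bit.

**The reduction.** The optimal return is $1$. A policy with return at least $3/4$ must enter $s$ with probability at least $1/2$. Running that policy finds the satisfying assignment. ∎

### D.3 Proof of Theorem 5.5

We use two facts about graphs on $N$ vertices. For each fixed $\alpha>0$, approximating the chromatic number $\chi$ within a factor $N^{1-\alpha}$ is NP-hard (Zuckerman, 2007). The fractional chromatic number satisfies $\chi\le(1+\ln N)\chi_f$ (Lovász, 1975).

Suppose an algorithm as in the theorem runs in time $(L+H+k)^c$ for an integer $c\ge1$. Take a graph without isolated vertices, and let $d$ be a constant chosen below.

**The POMDP.** The environment draws a hidden uniform index $i\in\{1,\dots,d\}$. It displays $d$ independent uniform vertices $v_1,\dots,v_d$ and records $v_i$. It then displays $i$ together with a uniform edge incident to $v_i$. The agent earns $1$ for saying whether $v_i$ is the smaller or the larger endpoint of that edge. Earlier actions have no effect, and $\gamma=1$.

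For large $N$, we have $L+H\le N^{c_0}$ with an absolute integer constant $c_0$.

**A small memory exists.** Fix an optimal coloring. Store the colors of $v_1,\dots,v_d$, and replace them by the answer when the edge appears. All action values before the last step equal $1$. So this memory is $Q^*$-optimal, and $k\le\chi^d$.

The algorithm therefore runs in time polynomial in $N$. It returns an optimal controller with
$$K\le(2N^{c_0}\chi^d)^c$$
states.

**Every optimal controller is large.** An optimal controller answers correctly with probability one. Assign to each tuple $(v_1,\dots,v_d)$ a state that the controller can occupy with positive probability after seeing it.

Two tuples assigned the same state cannot have adjacent $i$th entries. Otherwise the observation consisting of $i$ and the joining edge is possible after both, and it requires different answers. So the tuples assigned to any one state lie in a product of $d$ independent sets.

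By linear programming duality, there are nonnegative vertex weights of total $\chi_f$ that give every independent set weight at most $1$. Under the product weights, all tuples together have weight $\chi_f^d$, and those assigned to one state have weight at most $1$. Hence $K\ge\chi_f^d$.

**The approximation.** Choose $d=4cc_0$, and put
$$\widehat\chi=\min\{N,\ (1+\ln N)K^{1/d}\}.$$
For large $N$, the two bounds on $K$ give
$$\chi\le\widehat\chi\le\min\{N,\ N^{1/2}\chi^c\}.$$
If $\chi\ge N^{1/(4c)}$, then $\widehat\chi/\chi\le N^{1-1/(4c)}$. Otherwise $\widehat\chi\le N^{3/4}$, which gives the same bound. So the chromatic number can be approximated within $N^{1-1/(4c)}$ in polynomial time, and P = NP. ∎
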